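# Towards Optimal Sample Splitting: the Exact Minimax Cost of Hyperparameter Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks are routinely tuned by training one network per hyperparameter and keeping the one with the smallest validation loss. Gong and Zhang (2023) showed that this is asymptotically optimal on a fixed grid when the best risk dominates $n^{-1/2}$. Oracle inequalities bound its cost on growing grids. We determine the cost of selection exactly.

Consider $M$ trained networks with conditional mean squared errors at most $v$ and best risk at most $r\le v/2$, and $n$ validation observations. Put $t^2=2v\log M/n$ and $\zeta=r(1-r/v)$. When $M\to\infty$ and $\log M=o(n)$, the minimax excess risk of selecting one network is asymptotically $2t\sqrt\zeta+2t^2$. An explicit rule attains it with only two moments of the noise. Minimizing the validation loss costs $2t\sqrt{\zeta+t^2}+2t^2$ in the worst case, even for sub-Gaussian noise, and so can lose a factor of two. We also give a finite-sample oracle inequality and a rule with no tuning parameters.

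## 1 Introduction

The performance of a neural network depends heavily on hyperparameters such as its depth, width and learning rate. These are usually chosen on a validation sample. Several lines of work ask how far the chosen network can be from the best one on the grid.

Gong and Zhang (2023) consider a fixed finite grid and weights that converge at rate $n^{-1/2}$. Their main theorem states that the ratio of the selected risk to the best risk is $1+O_p(\xi_n^{-1}n^{-1/2})$. Here $\xi_n$ is the best risk of the limiting networks, and it must satisfy $\sqrt n\,\xi_n\to\infty$. They leave growing grids and growing dimensions open.

Oracle inequalities for the validation minimizer cover arbitrary trained predictors (Györfi et al., 2002, Chapter 7; van der Vaart et al., 2006; Mitchell and van de Geer, 2008). For $M$ candidates with best risk $\xi$ and light tails, they bound the excess risk by a multiple of $\sqrt{\xi\log M/n}+\log M/n$. Mitchell and van de Geer also show that heavy tails can make this rule polynomially worse. Median-of-means selection is a robust alternative (Lugosi and Mendelson, 2020; Kwon et al., 2021). Heavy tails have also been studied in prediction with expert advice (Moulin et al., 2025; Shibukawa and Ito, 2026).

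A third line of work separates selection from aggregation. A mixture of the candidates can have excess risk of order $\log M/n$ (Catoni, 2004; Audibert, 2009; Lecué and Rigollet, 2014; Høgsgaard et al., 2026). A rule that returns one candidate must lose order $\sqrt{\log M/n}$ in the worst case (Juditsky et al., 2008; Rigollet and Tsybakov, 2012, Theorem 2.1). These bounds for selection agree only up to constants. They do not decide whether minimizing the validation loss is the best way to select.

In this paper, we find the exact minimax cost of selection at every level of the best risk. We also find the exact worst-case cost of the validation minimizer, and the two differ. In the ratio form of Gong and Zhang, our rule $\check\lambda$ satisfies

$$
\frac{R(\check\lambda)}{\min_\lambda R(\lambda)}\le 1+\{1+o_p(1)\}\Big(2\tau\sqrt{1-\xi/v}+2\tau^2\Big),\qquad \tau^2=\frac{2v\log M}{n\xi}. \tag{1}
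$$

Here $v$ is a fixed bound on the conditional mean squared errors, $0<\xi\le v/2$, and $\log\log n\ll\log M\ll n$. Nothing is assumed about the weights or their dimension, and no selection rule improves (1) in the worst case. To our knowledge, the two exact costs and the rule attaining the smaller one are new.

Several ingredients are borrowed. The rule uses multiplicative updates as in the Prod algorithm (Cesa-Bianchi et al., 2007), with a polynomial from Delyon (2009). It averages its weights over time as in progressive mixtures (Catoni, 2004; Juditsky et al., 2008). Its quadratic correction is related to those of Audibert (2009), Lecué and Rigollet (2014) and Wintenberger (2017). The information-theoretic analysis of posterior sampling (Russo and Van Roy, 2016) suggested the form of the answer. The main new step is a calibration of the correction that controls the risk of a single sampled network with no loss in the constant.

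Section 2 defines the problem and the updates. Section 3 states the results, Section 4 gives the extremal designs, and Section 5 concludes. Examples and proofs are in the appendices.

## 2 Preliminaries

Let $\Lambda=\{1,\dots,M\}$, with $M\ge2$, index the hyperparameters. Let $f_\lambda$ be the network trained with hyperparameter $\lambda$. We condition on the training stage, so the $f_\lambda$ are arbitrary fixed square-integrable functions. The validation observations $(X_i,Y_i)_{i=1}^n$ are independent copies of $(X,Y)$, with $EY^2<\infty$. Write

$$
\mu(x)=E(Y\mid X=x),\quad \epsilon=Y-\mu(X),\quad \sigma^2(x)=E(\epsilon^2\mid X=x),\quad h_\lambda=f_\lambda-\mu .
$$

The risk is $R(\lambda)=Eh_\lambda^2(X)$. Its minimum $\xi$ is attained at an index $o$. For a probability vector $p$, put $R(p)=\sum_jp_jR(j)$.

A *problem* consists of the law of $(X,Y)$ and the $M$ networks. A *selection rule* is a possibly randomized function of the networks and the validation sample, with values in $\Lambda$. The usual rule is

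$$
\hat\lambda\in\operatorname*{argmin}_{\lambda} L_n(\lambda),\qquad L_n(\lambda)=\frac1n\sum_{i=1}^n\{Y_i-f_\lambda(X_i)\}^2 .
$$

Let $v_\lambda(x)=\sigma^2(x)+h_\lambda^2(x)$ be the conditional mean squared error of $f_\lambda$. For $v>0$, define

$$
t=\sqrt{\frac{2v\log M}{n}},\qquad
\omega_v=\max_{j,k,l}E\Big[\{f_j(X)-f_k(X)\}^2\{v_l(X)/v-1\}_+\Big].
$$

Our rules pass through the validation sample while updating a probability vector $p$ on $\Lambda$. Given $p$ and an observation $(x,y)$, put

$$
m=\sum_jp_jf_j(x),\qquad a_j=f_j(x)-m,\qquad V=\sum_jp_ja_j^2 .
$$

Let $\phi(z)=1+z+z^2/3$. For parameters $v,\alpha>0$, the main multiplier is

$$
U_j=\phi\Big(\frac\beta v\,a_j(y-m-\theta a_j)\Big),\qquad
\beta=\frac{\alpha}{1+\alpha},\quad \theta=\frac\beta3+\frac1{2(1+\beta)}. \tag{U1}
$$

When $\xi$ is comparable to $v$, we use instead

$$
U_j=\phi\Big(\frac{2\alpha}{v}a_j(y-m)\Big)\exp\Big\{\frac{\alpha'}{v}(V-a_j^2)\Big\},\qquad
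\alpha'=\alpha-\frac23\alpha^2\Big(1-\frac Vv\Big). \tag{U2}
$$

In either case, $p_1$ is uniform and $p_{i+1,j}\propto p_{ij}U_{ij}$, where $U_{ij}$ is computed from $p_i$ and $(X_i,Y_i)$. The selected hyperparameter $\tilde\lambda$ is one draw from $\bar p=n^{-1}\sum_{i=1}^np_i$. Given the predictions, this takes $O(nM)$ operations.

Limits are taken as $n\to\infty$, and all quantities may depend on $n$. The letter $C$ denotes absolute constants, and $x\sim y$ means $x/y\to1$.

## 3 Theoretical Results

### 3.1 Exact Optimality of the Selected Hyperparameter

**Assumption 1.** For every $\lambda$, $v_\lambda(X)\le v$ almost surely.

This requires only two moments of the noise, and it implies $\omega_v=0$. Appendix A gives examples.

**Assumption 2.** There is a function $s$ such that, almost surely, $E(e^{\eta\epsilon}\mid X)\le e^{\eta^2s^2(X)/2}$ for all real $\eta$, and $s^2(X)+h_\lambda^2(X)\le v$ for all $\lambda$.

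Assumption 2 implies Assumption 1. We need it only for the upper bound on the risk of $\hat\lambda$. Our first theorem requires neither assumption.

**Theorem 1.** *For every problem, every $n\ge1$ and all $v,\alpha>0$ with $\omega_v<\infty$, update (U1) satisfies*

$$
ER(\tilde\lambda)-\xi\le\Gamma:=\alpha(\xi+\omega_v)+(2+1/\alpha)\,t^2 \tag{2}
$$

*and*

$$
E\{R(\bar p)-\xi-\Gamma\}_+\le 6\Gamma/\sqrt{\log M}. \tag{3}
$$

Under Assumption 1, the infimum of $\Gamma$ over $\alpha$ is $2t\sqrt\xi+2t^2$, with no further remainder.

For comparison, suppose that $\sigma^2(x)\le\sigma_0^2$ and $|h_\lambda|\le A$. Lemma 4.1 of Mitchell and van de Geer (2008), with the margin constant of their Example 3.1, has leading excess term $2\{2(4\sigma_0^2+A^2)\xi\log(2M)/n\}^{1/2}$ and requires exponential moments. Theorem 1 replaces $4\sigma_0^2+A^2$ by $\sigma_0^2+A^2$ and drops that requirement.

We now state the main result. For $k=1,2$ and $r\ge0$, let $\mathcal P_k(v,r)$ be the set of problems, in any input dimension, that satisfy Assumption $k$ and $\xi\le r$. Put

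$$
\zeta=\max_{0\le x\le r}x(1-x/v),
$$

which equals $r(1-r/v)$ for $r\le v/2$ and $v/4$ otherwise.

**Theorem 2.** *Suppose that $M\to\infty$ and $\log M=o(n)$, and let $v>0$ and $r\ge0$ be arbitrary sequences.*

*(i) For $k=1,2$, with the infimum taken over all selection rules,*

$$
\inf_{\bar\lambda}\sup_{\mathcal P_k(v,r)}\{ER(\bar\lambda)-\xi\}\sim 2t\sqrt\zeta+2t^2. \tag{4}
$$

*(ii) For the validation minimizer, with any tie-breaking,*

$$
\sup_{\mathcal P_2(v,r)}\{ER(\hat\lambda)-\xi\}\sim 2t\sqrt{\zeta+t^2}+2t^2. \tag{5}
$$

*Both lower bounds also hold in probability. That is, for each fixed $c<1$ and each rule concerned, there are problems in $\mathcal P_2(v,r)$ with $\xi=\min(r,v/2)$ on which the excess risk exceeds $c$ times the right-hand side with probability tending to one.*

By (4), finite-variance noise costs no more than sub-Gaussian noise, even in the constant. Comparing (4) and (5), the validation minimizer is asymptotically minimax on $\mathcal P_2(v,r)$ if and only if $\zeta/t^2\to\infty$. When $r=0$, its worst-case risk is asymptotically $8v\log M/n$, while the minimax risk is $4v\log M/n$.

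### 3.2 Optimality without Tuning Parameters

The rules behind (4) use $v$ and $r$. The next rule uses neither. Put

$$
H=\lceil\log n\rceil,\qquad \mathcal G=\{e^{k/H}:k\in\mathbb Z,\ |k|\le2H^2\},
$$

$$
K=\min\{M,\,2H|\mathcal G|^2\},\qquad \kappa=\sqrt{\log K/\log M}.
$$

Let $B$ be the smallest odd integer with $B\ge\log K$. Put $b=\lceil\kappa n/(2B)\rceil$ and $N=n-Bb$. For large $n$ we have $N\ge n/3$.

1. On the first $N$ validation observations, run (U1) and (U2) for every $(v,\alpha)\in\mathcal G^2$. Draw $H$ indices independently from each resulting $\bar p$. The drawn indices form a set $\mathcal S$ with $|\mathcal S|\le K$.
2. Divide the remaining observations into $B$ blocks of size $b$. For $j,k\in\mathcal S$, let $T_{jk}$ be the median of the block averages of $(Y-f_j)^2-(Y-f_k)^2$.
3. Return $\check\lambda\in\operatorname{argmin}_{j\in\mathcal S}\max_{k\in\mathcal S}T_{jk}$.

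**Theorem 3.** *Consider any sequence of problems and any sequence $v\in[1/n,n]$ with $\xi+\omega_v\le n$. Put $\Delta=2t\sqrt{\xi+\omega_v}+2t^2$.*

*(i) For fixed or growing $M$, $R(\check\lambda)-\xi=O_p(\Delta)$.*

*(ii) If $\log M/\log\log n\to\infty$, then $R(\check\lambda)-\xi\le\{1+o_p(1)\}\Delta$.*

*(iii) If, in addition to the condition in (ii), $\log M=o(n)$ and the problems belong to $\mathcal P_1(v,r)$, then*

$$
R(\check\lambda)-\xi\le\{1+o_p(1)\}\big(2t\sqrt\zeta+2t^2\big).
$$

The sequence of problems is arbitrary, so these conclusions are uniform over the problems satisfying the conditions. They therefore also hold jointly over the training and validation samples.

Taking $r=\xi$ in (iii) gives (1). Under Assumption 1, part (i) gives $R(\check\lambda)/\xi\to1$ in probability whenever $n\xi/(v\log M)\to\infty$. In the range of Theorem 2, with $\xi\le v/2$, no rule can guarantee this under a weaker condition.

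Gong and Zhang state their theorem for $R_0(\lambda)$, the average of $R(\lambda)$ over training samples. To pass to that risk, fix $M$ and $v$ and let Assumption 1 hold. Suppose that nonrandom limits $f_\lambda^*$ satisfy $E\{f_\lambda(X)-f_\lambda^*(X)\}^2=O(1/n)$, where the expectation includes training.

By Minkowski's inequality, both $\sqrt{R(\lambda)}$ and $\sqrt{R_0(\lambda)}$ are within $O_p(n^{-1/2})$ of the root risk of $f_\lambda^*$. Part (i) gives $\sqrt{R(\check\lambda)}\le\sqrt\xi+O_p(n^{-1/2})$. Hence

$$
\frac{R_0(\check\lambda)}{\min_\lambda R_0(\lambda)}=1+O_p\big((n\xi_n)^{-1/2}\big)\quad\text{whenever } n\xi_n\to\infty .
$$

For a fixed grid, earlier oracle inequalities also give this order. Our moment conditions concern the trained networks, whereas those of Gong and Zhang concern the limits, so the two sets of conditions are not nested.

### 3.3 Interpretation through Error Decomposition

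The risk of a network drawn from $p$ decomposes as

$$
R(p)=E(m-\mu)^2+EV .
$$

A mixture pays only the first term, the error of the average prediction. A selection rule also pays the second, the disagreement among the candidates. The correction $\theta a_j$ in (U1) makes one logarithmic potential control both terms with equal weight; see (9) below.

When $\xi=o(v)$, the two parts of Theorem 2 correspond to the total risks

$$
t^2+(\sqrt\xi+t)^2\qquad\text{and}\qquad\big(t+\sqrt{\xi+t^2}\big)^2 .
$$

In the first, a signal of size $t$ goes undetected, and a network of size $\sqrt\xi+t$ is chosen in an orthogonal direction. In the second, one good network is outscored by the luckiest of many poor ones.

## 4 Verification on Explicit Designs

The two situations just described are realized by single linear units. Orthogonal candidates are classical in lower bounds for selection (Juditsky et al., 2008; Rigollet and Tsybakov, 2012). Here their sizes are calibrated to give exact constants.

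Take $v=1$, fix $\delta\in(0,1)$, and put

$$
r'=\min(r,1/2),\qquad s^2=1-(\sqrt{r'}+2t)^2,\qquad d=(1-\delta)st .
$$

Since $t\to0$, we have $s^2>0$ for large $n$. Let $X$ be uniform on $\{-1,1\}^M$. In both designs, $\xi=r'$, $|h_j|\le\sqrt{r'}+2t$, and the noise is sub-Gaussian with parameter $s^2$. Both designs therefore belong to $\mathcal P_2(1,r)$.

### 4.1 An Undetectable Signal

Let $f_j(x)=(\sqrt{r'}+d)x_j$. Under $P_J$, for $J\in\Lambda$, let $\mu(x)=dx_J$, with independent $N(0,s^2)$ noise. Then $R(J)=r'$ and

$$
R(j)-r'=2d\sqrt{r'}+2d^2\qquad(j\ne J). \tag{6}
$$

Appendix B.3 shows that every rule misses $J$, for some $J$, with probability tending to one.

### 4.2 One Good Network among Many

Let $Y=\pm s$ with equal probabilities, independently of $X$. Let $f_1(x)=\sqrt{r'}x_1$. For $j\ge2$, let $f_j(x)=Ax_j$, where $A=d+\sqrt{r'+d^2}$. Then $R(1)=r'$ and

$$
R(j)-r'=2Ad=2d\sqrt{r'+d^2}+2d^2\qquad(j\ge2). \tag{7}
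$$

Appendix B.3 shows that $\hat\lambda\ne1$ with probability tending to one.

## 5 Conclusion

We have determined the minimax cost of choosing one trained network from a validation sample, including its constant and its dependence on the best risk. With light tails, minimizing the validation loss attains this cost exactly when the best risk dominates $v\log M/n$. A randomized sequential rule attains it in every regime and needs only finite variance.

The exact constants require $M\to\infty$, and attaining them without tuning uses $\log M\gg\log\log n$. The comparison between rules is a worst-case one, and we have not studied it numerically. Exact values for fixed $M$, and rules that reuse the training responses, are not covered.

## Appendix A. Examples for the Assumptions

**Regression.** Suppose that $|\mu|\le A$ and $\sigma^2(x)\le\sigma_0^2$. Clipping the network outputs to $[-A,A]$ does not increase their risks. After clipping, Assumption 1 holds with $v=\sigma_0^2+4A^2$.

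**Binary classification.** If $Y\in\{0,1\}$ and the outputs lie in $[0,1]$, Assumption 1 holds with $v=1$.

**Unbounded networks.** By the Cauchy–Schwarz inequality,

$$
\omega_v\le v^{-1}\max_{j,k,l}E\{(f_j-f_k)^2(Y-f_l)^2\}\le4v^{-1}\max_\lambda E(Y-f_\lambda)^4 .
$$

If these fourth moments are bounded, Theorem 3(i) with $v=1$ gives $R(\check\lambda)/\xi=1+O_p(\xi^{-1}\sqrt{\log M/n})$ for $\log M\le n$. This is the rate of Gong and Zhang, extended to growing grids.

## Appendix B. Proofs of the Theoretical Results

For a fixed probability vector $p$, we evaluate $m,a_j,V,h_j$ at $X$. Put $u=\mu-m$ and $w=\sum_jp_jh_j^2$. Then

$$
\sum_jp_ja_j=0,\qquad h_j=a_j-u,\qquad w=V+u^2,\qquad Ew=R(p).
$$

### B.1 Supporting Lemmas

**Lemma 1.** *For all real $z$, we have $\phi(z)\ge1/4$, $\log\phi(z)\ge z-z^2/6$ and $\log^2\phi(z)\le4z^2/3$.*

The middle inequality is due to Delyon (2009).

*Proof.* With $x=z+3/2$, we have $\phi=1/4+x^2/3\ge|x|/\sqrt3$ and $\phi'=2x/3$. Hence $|\phi'/\phi|\le2/\sqrt3$. Since $\phi(0)=1$, the first and third claims follow. The derivative of $\log\phi(z)-z+z^2/6$ is $z^3/\{9\phi(z)\}$, so this function has its minimum, zero, at $z=0$. ∎

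**Lemma 2.** *Consider positive multipliers for which $EU_j$ and $E\log^2U_o$ are bounded in $p$. Define $D(p)=E\log U_o-E\sum_jp_jU_j+1$. Then*

$$
\sum_{i=1}^nD(p_i)\le\log M+Z,\qquad EZ\le0,\qquad EZ_+\le1+\Big(\sum_{i=1}^nE\log^2U_{io}\Big)^{1/2}.
$$

*Proof.* Let $E_{i-1}$ denote expectation given the first $i-1$ observations. Put $W_i=\sum_jp_{ij}U_{ij}$, and

$$
Z_1=\sum_i\log\frac{W_i}{E_{i-1}W_i},\qquad Z_2=\sum_i(\log U_{io}-E_{i-1}\log U_{io}).
$$

The recursion gives $\prod_iW_i=M^{-1}\sum_j\prod_iU_{ij}\ge M^{-1}\prod_iU_{io}$. Take logarithms and use $\log E_{i-1}W_i\le E_{i-1}W_i-1$. This proves the inequality with $Z=Z_1-Z_2$.

Since $Ee^{Z_1}=1$, we have $EZ_1\le0$ and $E(Z_1)_+\le1$. The martingale sum $Z_2$ has mean zero and variance at most $\sum_iE\log^2U_{io}$. ∎

**Lemma 3.** *Let Assumption 1 hold with $v=1$, and let $0<\alpha\le1/4$. Update (U2) satisfies*

$$
(1-2\alpha)\{R(\bar p)-\xi\}\le\frac{t^2}{2\alpha}+2\alpha\xi(1-\xi)+C\alpha^2+Z',
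$$

*where $EZ'\le0$ and $EZ'_+\le(n\alpha)^{-1}+Cn^{-1/2}$.*

*Proof.* Put $q=E\{(Y-m)^2\mid X\}=\sigma^2+u^2$ and $S=1-V-q=1-\sigma^2-w$. Assumption 1 gives $S\ge0$, $|a_j|\le2$, and $|u|,V,q\le1$. Note also that $w-h_j^2=2a_ju+V-a_j^2$. By Lemma 1,

$$
\begin{aligned}
E(\log U_o\mid X)&\ge2\alpha a_ou-\tfrac23\alpha^2a_o^2q+\alpha'(V-a_o^2)\\
&=\alpha(w-h_o^2)-\tfrac23\alpha^2\{V(1-V)-Sa_o^2\}\\
&\ge\alpha(w-h_o^2)-\tfrac23\alpha^2V(q+S).
\end{aligned}
$$

Next expand the exponential in (U2), and use $\sum_jp_ja_j=\sum_jp_j(V-a_j^2)=0$. With absolute constants in the remainders,

$$
\begin{aligned}
E\Big(\sum_jp_jU_j\,\Big|\,X\Big)
&=\sum_jp_j\big(1+2\alpha a_ju+\tfrac43\alpha^2a_j^2q\big)e^{\alpha'(V-a_j^2)}\\
&=1+\alpha^2\sum_jp_j\big\{\tfrac43a_j^2q+2a_ju(V-a_j^2)+\tfrac12(V-a_j^2)^2\big\}+O(\alpha^3)\\
&=1+\alpha^2\Big\{\tfrac43Vq-2Vu^2+\tfrac12\sum_jp_j(w-h_j^2)^2\Big\}+O(\alpha^3).
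\end{aligned}
$$

Because $h_j^2\le1-\sigma^2$, we have $\sum_jp_j(w-h_j^2)^2\le(1-\sigma^2)w-w^2=wS$. The two second-order costs therefore add up to at most $\alpha^2$ times

$$
2V\sigma^2+\tfrac23VS+\tfrac12wS\le2w(\sigma^2+S)=2w(1-w).
$$

By concavity,

$$
D(p)\ge\alpha\{R(p)-\xi\}-2\alpha^2R(p)\{1-R(p)\}-C\alpha^3 .
$$

Apply Lemma 2, divide by $n\alpha$, and use concavity again. For $x=R(\bar p)$ this gives

$$
x-\xi\le\frac{t^2}{2\alpha}+2\alpha x(1-x)+C\alpha^2+\frac Z{n\alpha}.
$$

The stated inequality follows from

$$
x(1-x)\le\xi(1-\xi)+(x-\xi)\qquad(x\ge\xi\ge0). \tag{8}
$$

Lemma 1 gives $E\log^2U_o\le C\alpha^2$, which yields the bounds on $Z'=Z/(n\alpha)$. ∎

### B.2 Proof of Theorem 1

Fix $p$, and let $z_j$ be the argument of $\phi$ in (U1). Then

$$
E(z_j\mid X)=(\beta/v)(a_ju-\theta a_j^2).
$$

Since $0<\theta<1$, the prediction $m+\theta a_j$ is a convex combination $\sum_l\pi_lf_l$, with weights that do not depend on $X$. By convexity,

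$$
E\{(Y-m-\theta a_j)^2\mid X\}\le\sum_l\pi_lv_l\le v\Big\{1+\sum_l\pi_l(v_l/v-1)_+\Big\}.
$$

Also $a_j^2\le\sum_kp_k(f_j-f_k)^2$. Hence

$$
Ez_j^2\le(\beta^2/v)(Ea_j^2+\omega_v).
$$

Put $\gamma=\beta/\{2(1+\beta)\}=\alpha/\{2(1+2\alpha)\}$, so that $\beta\theta=\gamma+\beta^2/3$. Lemma 1 gives

$$
\begin{aligned}
vD(p)&\ge vE\Big\{z_o-z_o^2/6-\sum_jp_j(z_j+z_j^2/3)\Big\}\\
&\ge E\big\{\beta a_ou-(\gamma+\beta^2/2)a_o^2+\gamma V\big\}-\beta^2\omega_v/2 .
\end{aligned}
$$

The parameters satisfy $2\gamma(1+\alpha-\alpha\beta)=\beta$ and $\gamma\alpha(1-\beta^2)=\beta^2/2$. Substituting $w=V+u^2$ and $h_o=a_o-u$ and comparing coefficients, we obtain the identity

$$
\beta a_ou-(\gamma+\beta^2/2)a_o^2+\gamma V=\gamma\big\{w-(1+\alpha)h_o^2+\alpha(u-\beta a_o)^2\big\}. \tag{9}
$$

Drop the last square and use $\beta^2/2\le\gamma\alpha$. This gives

$$
vD(p)\ge\gamma\{R(p)-\xi-\alpha(\xi+\omega_v)\}.
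$$

Since $v\log M/(\gamma n)=(2+1/\alpha)t^2$, Lemma 2 yields

$$
R(\bar p)-\xi\le\Gamma+vZ/(\gamma n).
$$

Taking expectations proves (2).

For (3), we use Lemma 1, the bound $a_o^2\le2h_o^2+2w$, and (2) to get

$$
\sum_iE\log^2U_{io}\le\frac{4\beta^2n}{3v}(4\xi+2\Gamma+\omega_v).
$$

We have $\beta/\gamma\le4$ and $v/(\gamma n)\le\Gamma/\log M$. Moreover $\Gamma\ge2t\sqrt{\xi+\omega_v}+2t^2$, so $t^2(4\xi+2\Gamma+\omega_v)\le2\Gamma^2$. Lemma 2 now gives

$$
\frac{v}{\gamma n}EZ_+\le\frac{\Gamma}{\log M}+\frac{8\Gamma}{\sqrt{3\log M}}\le\frac{6\Gamma}{\sqrt{\log M}},
$$

where the last step uses $M\ge2$. ∎

### B.3 Proof of Theorem 2

Rescale so that $v=1$, and use the notation of Section 4. Then $t\to0$ and $\zeta=r'(1-r')$. It suffices to argue along subsequences on which $r'\to r_0\in[0,1/2]$. Along such a subsequence,

$$
\begin{aligned}
2st\sqrt{r'}+2s^2t^2&\sim2t\sqrt\zeta+2t^2,\\
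2st\sqrt{r'+s^2t^2}+2s^2t^2&\sim2t\sqrt{\zeta+t^2}+2t^2.
\end{aligned} \tag{10}
$$

Indeed, if $r_0=0$, then $s\to1$ and $r=\{1+o(1)\}\zeta$. If $r_0>0$, all four expressions are equivalent to $2t\sqrt{r_0(1-r_0)}$.

**Upper bound in (i).** If $r_0=0$, Theorem 1 bounds the minimax excess risk over $\mathcal P_1(1,r)$ by

$$
\inf_{\alpha>0}\{\alpha r+(2+1/\alpha)t^2\}=2t\sqrt r+2t^2 .
$$

If $r_0>0$, apply Lemma 3 with $\alpha=t/(2\sqrt\zeta)\to0$. Since $\xi(1-\xi)\le\zeta$, the excess risk is uniformly at most $\{1+o(1)\}2t\sqrt\zeta$. Both bounds also cover $\mathcal P_2\subset\mathcal P_1$.

**Lower bound in (i).** Use the design of Section 4.1, in which the networks do not depend on $J$. Let $P_0$ be the corresponding law with $\mu=0$. The sample log likelihood ratio of $P_J$ to $P_0$ is

$$
\mathcal L_J=s^{-2}\sum_i(dX_{iJ}Y_i-d^2/2).
$$

Under $P_J$, it is normal with mean $nd^2/(2s^2)=(1-\delta)^2\log M$ and variance twice its mean. For any rule $\bar\lambda$,

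$$
P_J(\bar\lambda=J)\le P_J\{\mathcal L_J>(1-\delta)\log M\}+M^{1-\delta}P_0(\bar\lambda=J).
$$

The first term tends to zero uniformly in $J$ by Chebyshev's inequality. The average of the second term over $J$ is $M^{-\delta}$. Thus, for some $J$, the excess risk equals (6) with probability tending to one. Use (10) and let $\delta\downarrow0$.

**Upper bound in (ii).** We follow the standard exponential-moment argument and track its constants. Let $\ell_j=h_j^2-2\epsilon h_j$, and take $0<\eta\le1/2$. Assumption 2 gives

$$
E(e^{-\eta\ell_j}\mid X)\le e^{-x},\qquad x=\eta h_j^2\{1-2\eta(1-h_j^2)\}\in[0,\eta h_j^2].
$$

Write $R=R(j)\le1$. From $e^{-x}\le1-x+x^2/2$ and $Eh_j^4\ge R^2$, we get

$$
Ee^{-\eta\ell_j}\le1-y,\qquad y=\eta(1-2\eta)R+\tfrac32\eta^2R^2\in[0,1).
$$

Now $\log(1-y)\le-y-y^2/2$ and $y^2\ge\eta^2(1-4\eta)R^2$. Therefore

$$
\log Ee^{-\eta\ell_j}\le-\eta g(R),\qquad g(R)=(1-2\eta)R+2\eta(1-\eta)R^2 .
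$$

Let $\bar\ell_j$ be the validation average of $\ell_j$. Then $E\exp[n\eta\{g(R(j))-\bar\ell_j\}]\le1$ for each $j$. Summing over $j$ and applying Jensen's inequality gives

$$
E\max_j\{g(R(j))-\bar\ell_j\}\le\frac{\log M}{n\eta}=\frac{t^2}{2\eta}.
$$

We have $\bar\ell_{\hat\lambda}\le\bar\ell_o$ and $E\bar\ell_o=\xi$, and $g$ is convex. Hence $\rho=ER(\hat\lambda)$ satisfies

$$
g(\rho)\le\xi+t^2/(2\eta). \tag{11}
$$

If $r_0=0$, drop the quadratic term of $g$ and take $2\eta=t/(t+\sqrt{\xi+t^2})$. Then (11) gives $\rho\le(t+\sqrt{\xi+t^2})^2$, so $\rho-\xi\le2t\sqrt{r+t^2}+2t^2$.

If $r_0>0$, then (11) and (8) give

$$
(1-2\eta)(\rho-\xi)\le t^2/(2\eta)+2\eta\zeta+2\eta^2 .
$$

The choice $\eta=t/(2\sqrt\zeta)$ yields $\rho-\xi\le\{1+o(1)\}2t\sqrt\zeta$.

**Lower bound in (ii).** Use the design of Section 4.2. The variables $G_j=(s\sqrt n)^{-1}\sum_iX_{ij}Y_i$ are independent normalized sums of $n$ independent random signs. Since $A^2=r'+2Ad$ and $A\ge\sqrt{r'}$, for $j\ge2$ we have

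$$
L_n(j)-L_n(1)\le\frac{2As}{\sqrt n}\Big\{(1-\delta)\sqrt{2\log M}-G_j+|G_1|\Big\}.
$$

The moderate deviation principle (Dembo and Zeitouni, 1998, Theorem 3.7.1) gives $\log P(G_j\ge x)\sim-x^2/2$ whenever $x\to\infty$ and $x=o(\sqrt n)$. Take $x=(1-\delta/2)\sqrt{2\log M}$. Then $(M-1)P(G_j\ge x)\to\infty$, so $\max_{j\ge2}G_j\ge x$ with probability tending to one.

As $G_1=O_p(1)$, it follows that $P(\hat\lambda\ne1)\to1$. On this event the excess risk equals (7). Use (10) and let $\delta\downarrow0$. ∎

### B.4 Proof of Theorem 3

Let $o'$ minimize $R$ over $\mathcal S$. We bound $R(o')-\xi$ and $R(\check\lambda)-R(o')$ in turn.

**Step 1: the set $\mathcal S$ contains a good index.** Put $\alpha_0=\min\{t/\sqrt{\xi+\omega_v},\,n\}$. Since $t\ge1/n$, we have $\alpha_0\ge n^{-3/2}$. Choose grid points $v'\in[v,e^{1/H}v]$ and $\alpha\in[\alpha_0,e^{1/H}\alpha_0]$.

Because $\omega_{v'}\le\omega_v$, the quantity $\Gamma$ for this run of (U1) on $N$ observations is at most $e^{1/H}(1+1/n)(n/N)\Delta$. By (3),

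$$
R(\bar p)-\xi\le\{1+o(1)\}\frac nN\Big\{1+O_p\big((\log M)^{-1/2}\big)\Big\}\Delta . \tag{12}
$$

Condition on $\bar p$ and apply Markov's inequality to each of the $H$ draws. For any specified run, this gives

$$
R(o')-\xi\le(1+H^{-1/2})\{R(\bar p)-\xi\}, \tag{13}
$$

except with probability at most $(1+H^{-1/2})^{-H}\to0$. In particular, $R(o')-\xi=O_p(\Delta)$.

**Step 2: the final comparison loses little.** Condition on $\mathcal S$. For $j\in\mathcal S$, the loss difference between $j$ and $o'$ is $2(f_{o'}-f_j)\{Y-(f_j+f_{o'})/2\}$. By the convexity argument of Appendix B.2, its second moment is at most

$$
4v\{E(f_j-f_{o'})^2+\omega_v\}\le16v\{R(j)+\omega_v\}.
$$

Since $B\le4\log K$, we have $v/b\le4\kappa t^2$.

Fix $x\ge2e$ and put $\chi=8xt\sqrt\kappa$. By Chebyshev's inequality, a block average differs from its mean by more than $\chi\sqrt{R(j)+\omega_v}$ with probability at most $x^{-2}$. The median can do so only if at least half of the blocks do, which has probability at most $(2/x)^B$.

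Put $\mathcal E_j=R(j)-R(o')$ and $Q=\chi^2/2+\chi\sqrt{R(o')+\omega_v}$. Since $|\mathcal S|\le e^B$, a union bound shows that, with probability at least $1-2e/x$,

$$
T_{jo'}\ge\mathcal E_j-\chi\sqrt{R(j)+\omega_v}\ge\mathcal E_j/2-Q\qquad\text{for all }j\in\mathcal S .
$$

On this event, $T_{o'k}=-T_{ko'}\le Q$ for all $k$. The definition of $\check\lambda$ then gives

$$
\mathcal E_{\check\lambda}/2-Q\le T_{\check\lambda o'}\le\max_kT_{o'k}\le Q,
$$

so $\mathcal E_{\check\lambda}\le4Q$. Step 1 and $t^2\le\Delta$ give $t\sqrt{R(o')+\omega_v}=O_p(\Delta)$. Since $\kappa\le1$, we conclude that

$$
R(\check\lambda)-R(o')=O_p(\sqrt\kappa\,\Delta). \tag{14}
$$

**Step 3: conclusion.** Part (i) follows from (12)–(14). Under the condition of (ii), $\log K=O(\log\log n)$ gives $\kappa\to0$ and $N/n\to1$. The same three displays then prove (ii).

For (iii), pass to a subsequence on which $\zeta/v$ converges. If the limit is zero, then $\xi\le r=\{1+o(1)\}\zeta$, and (ii) applies.

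Otherwise, consider the run of (U2) with $v'$ as in Step 1 and a grid value $\alpha\sim t/(2\sqrt\zeta)$. Such a value exists because this quantity has order $\sqrt{\log M/n}$. We have $\xi(1-\xi/v')\le\zeta+o(v)$. Lemma 3, rescaled by $v'$, therefore gives

$$
R(\bar p)-\xi\le\{1+o(1)\}2t\sqrt\zeta+O_p(v/\sqrt n)=\{1+o_p(1)\}2t\sqrt\zeta .
$$

In this case $\Delta=O(t\sqrt\zeta)$, since $\xi\le v$. Thus (13) and (14) complete the proof. ∎

## References

Audibert, J.-Y. (2009). Fast learning rates in statistical inference through aggregation. *Annals of Statistics* 37.

Catoni, O. (2004). *Statistical Learning Theory and Stochastic Optimization*. Springer.

Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.

Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. *Electronic Journal of Probability* 14.

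Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd edition. Springer.

Gong, S. and Zhang, X. (2023). Towards optimal neural networks: the role of sample splitting in hyperparameter selection. arXiv:2307.07726.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Høgsgaard, M. M., Rebeschini, P. and Wegel, T. (2026). Aggregation with exponential weights is optimal in expectation. arXiv:2607.02247.

Juditsky, A., Rigollet, P. and Tsybakov, A. B. (2008). Learning by mirror averaging. *Annals of Statistics* 36.

Kwon, J., Lecué, G. and Lerasle, M. (2021). A MOM-based ensemble method for robustness, subsampling and hyperparameter tuning. *Electronic Journal of Statistics* 15.

Lecué, G. and Rigollet, P. (2014). Optimal learning with Q-aggregation. *Annals of Statistics* 42.

Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. *Journal of the European Mathematical Society* 22.

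Mitchell, C. and van de Geer, S. (2008). Optimal oracle inequalities for model selection. arXiv:0806.4140.

Moulin, A., Esposito, E. and van der Hoeven, D. (2025). When lower-order terms dominate: adaptive expert algorithms for heavy-tailed losses. arXiv:2506.01722.

Rigollet, P. and Tsybakov, A. B. (2012). Sparse estimation by exponential weighting. *Statistical Science* 27.

Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research* 17.

Shibukawa, Y. and Ito, S. (2026). Prediction with expert advice under heavy-tailed losses. arXiv:2610.14904.

van der Vaart, A. W., Dudoit, S. and van der Laan, M. J. (2006). Oracle inequalities for multi-fold cross validation. *Statistics & Decisions* 24.

Wintenberger, O. (2017). Optimal learning with Bernstein online aggregation. *Machine Learning* 106.
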